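# An elementary proof of the sequence-form characterization and the barrier path for normal-form perfect equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite $n$-player extensive-form games with perfect recall, Hou, Cao, Dang and Wang characterized normal-form perfect equilibria as limits of equilibria of perturbed games in sequence form. They also constructed a logarithmic-barrier path leading to such an equilibrium. We give shorter, self-contained proofs for the same games and the same equations. The characterization follows by subtracting the perturbation from a realization plan. The path is a level set of an explicit map, and its limit is analyzed using only the algebraic dependence of $d+1$ rational functions in $d$ variables. No fixed-point theorem, sensitivity theorem, polynomial error bound or quantifier elimination is needed. The starting plan is any positive realization plan, and the perturbation is any positive one that lies below it and has mass less than one. For almost every value of the parameter that removes degeneracy, the path is continuously differentiable and converges to a single normal-form perfect equilibrium.

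## 1 Introduction

An extensive-form game may have many Nash equilibria, and some of them do not survive small mistakes. Selten's perfect equilibrium [1] discards these. This paper concerns perfection in the reduced normal form of a finite game with perfect recall. That normal form can be exponentially larger than the game tree, so one would like to describe and compute its perfect equilibria in a smaller space.

The sequence form of von Stengel [2], which builds on Kuhn's theorem [3], is such a space. Von Stengel, van den Elzen and Talman [4] used it to trace a piecewise linear path to a normal-form perfect equilibrium of a two-player game. Govindan and Wilson [5] and Pahl [6] studied $n$-player games on closely related strategy polytopes. Differentiable paths to perfect equilibria were developed in the normal form by Chen and Dang [7], among others.

Hou, Cao, Dang and Wang [8] obtained three results for $n$ players:

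- a sequence-form characterization of normal-form perfect equilibria (their Theorem 1);
- perfection of the limit points of equilibria of a logarithmic-barrier game (their Theorem 3);
- a smooth path from an arbitrary positive realization plan to a normal-form perfect equilibrium, for almost every small value of an auxiliary parameter $\alpha$ (their Theorem 6).

Their proofs use a recursive theory of best-response sequences, the error bound of Luo and Luo [9], Browder's fixed-point theorem, a sensitivity theorem for convex programs, recursive estimates of multipliers, and transversality. Later papers treat proper equilibria [10] and a logit path [11]. We know of no other proof of the three results.

Our Theorems 1, 2 and 3 reprove them, in that order, with three simplifications.

1. A perturbed realization plan is the perturbation plus a multiple of an ordinary plan. Converting the pieces into mixed strategies separately proves the characterization without best-response sequences or multipliers.
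2. One inner product shows that a barrier equilibrium is an approximate equilibrium of a perturbed game, with an exponentially small error. An algebraic lemma, proved here in full, produces an exact equilibrium nearby.
3. The barrier equations can be solved for $\alpha$. Sard's theorem then gives the path directly, and no connected component has to be constructed beforehand.

Beyond linear algebra and calculus, we use only Sard's theorem and the classification of one-dimensional manifolds. The proofs also give slightly more than [8]. The parameter $\alpha$ need not be small, and the whole path converges, whereas [8] analyzes its limit points. As in [8], smooth means $C^1$. The perturbation must have mass less than one, since otherwise the barrier equations have no solution at $t=1$. In the substituted variables of [8], the path is $C^1$ for every exponent $\kappa>1$, but for $\kappa\ge2$ its velocity may have to vanish at $t=1$ (Corollary 1).

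Several ideas come from earlier work. Splitting off the perturbation appears in [4] and in the proof of Lemma 4 of [8], and truncating probabilities is the usual way to compare definitions of perfection [12]. Govindan and Klumpp [13] and Callejas, Govindan and Pahl [14] pass from very accurate best responses to exact ones by the Łojasiewicz inequality. Our Lemma 3 is also a consequence of that inequality. Its direct proof adapts a device from polynomial optimization, in which one perturbs the critical equations and keeps an extreme coefficient [15, 16]. The boundedness argument is Gauvin's [17], and the use of Sard's theorem is standard in homotopy methods [18]. Convergence is deduced from algebraicity for the logarithmic tracing procedure in [19].

Section 2 fixes notation. Section 3 proves the characterization, Section 4 treats the barrier path, and Section 5 concludes. Two short verifications are placed in the appendices.

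## 2 Preliminaries

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall, possibly with chance moves. Its player set is $N=\{1,\dots,n\}$, and players who never move are omitted. Pure strategies are reduced: they prescribe actions only at information sets that the player's own earlier prescriptions do not exclude.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $S^i$ | Pure strategies of player $i$ |
| $u^i(\sigma)$ | Expected payoff at the mixed strategy profile $\sigma$ |
| $W^i$ | Sequences of player $i$'s own actions along histories, including $\emptyset$ |
| $A(I)$ | Actions at the information set $I$ |
| $\varpi_I$ | Sequence of the owner of $I$ that leads to $I$ |
| $m_0$, $n_0$ | Numbers of information sets and nonempty sequences of all players in $N$ |

**Definition 1.** A totally mixed profile is *$\varepsilon$-perfect* if every pure strategy that is not a best response to it has probability at most $\varepsilon$. A *normal-form perfect equilibrium* is a limit of $\varepsilon_k$-perfect profiles with $\varepsilon_k\to0$.

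By perfect recall, $\varpi_I$ is well defined and each nonempty sequence has a unique expression $\varpi_Ia$ with $a\in A(I)$. A sequence is *terminal* if it is not $\varpi_I$ for any $I$. A *flow* of player $i$ is a vector $\xi\ge0$ on $W^i$ such that
$$\sum_{a\in A(I)}\xi(\varpi_Ia)=\xi(\varpi_I)\quad\text{for every information set $I$ of player $i$.}\tag{1}$$
Its *mass* is $|\xi|=\xi(\emptyset)$, and no entry exceeds the mass. A *realization plan* is a flow of mass one. Let $\Lambda^i$ be the set of these plans and let $\Lambda=\prod_i\Lambda^i$. Operations on profiles are performed player by player.

For a terminal history $h$, let $\varpi^j_h$ be player $j$'s sequence along $h$ and let $\pi(h)$ be the product of the chance probabilities along $h$. The sequence-form payoff is the multilinear function
$$g^i(\gamma)=\sum_h u^i(h)\,\pi(h)\prod_{j\in N}\gamma^j(\varpi^j_h).$$
We write $g^i(\varpi,\gamma^{-i})$ for the coefficient of $\gamma^i(\varpi)$ in it.

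## 3 A Sequence-Form Characterization of Normal-Form Perfect Equilibria

We first recall the correspondence between the two kinds of strategies [2, 3]. We allow arbitrary total weight, so that a plan can be converted piece by piece.

### 3.1 Mixed Strategies and Realization Plans

Put $s(\varpi)=1$ if the pure strategy $s$ prescribes every action in $\varpi$, and $s(\varpi)=0$ otherwise. For nonnegative weights $\mu$ on $S^i$, define
$$(L\mu)(\varpi)=\sum_{s\in S^i}\mu(s)\,s(\varpi).$$

**Lemma 1.**

(a) $L\mu$ is a flow whose mass is the total weight of $\mu$. It is positive if $\mu$ is positive.

(b) For every flow $\xi$ there are nonnegative weights $\sigma(\xi)$ with $L\sigma(\xi)=\xi$. They are positive if $\xi$ is positive.

(c) $u^i(\sigma)=g^i(L\sigma)$ for every mixed strategy profile $\sigma$.

*Proof.* Each vector $s(\cdot)$ is a realization plan, and each sequence is prescribed by some $s$. This gives (a).

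For (b), choose independently at each $I$ the action $a$ with probability $\xi(\varpi_Ia)/\xi(\varpi_I)$, using any distribution if the denominator is zero. Discard the choices at excluded information sets. Let $\sigma(\xi)$ be $|\xi|$ times the law of the resulting pure strategy. The probabilities telescope along each sequence, so $L\sigma(\xi)=\xi$. They are all positive if $\xi$ is.

For (c), note that $h$ is reached with probability $\pi(h)\prod_j(L\sigma^j)(\varpi^j_h)$. ∎

Consequently a mixed strategy is a best response to $\sigma^{-i}$ exactly when its plan maximizes $g^i(\cdot,L\sigma^{-i})$ over $\Lambda^i$. Also, on positive plans each coordinate of $\sigma(\gamma)$ is a product of ratios $\gamma^i(\varpi_Ia)/\gamma^i(\varpi_I)$, and hence a rational function of $\gamma$.

### 3.2 The Characterization

A *perturbation* is a profile $\eta$ of positive flows of mass less than one. The *perturbed game* $\Gamma_s(\eta)$ has payoffs $g^i$ and strategy sets
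$$\Lambda^i(\eta)=\{\gamma^i\in\Lambda^i:\gamma^i\ge\eta^i\}=\eta^i+(1-|\eta^i|)\Lambda^i.\tag{2}$$
The second equality holds because (1) is linear. In [8] these games are indexed by an upper bound $\varepsilon$ for the entries of $\eta$ at nonempty sequences. Letting that bound tend to zero amounts to $\eta\to0$.

By (2), a profile $\gamma\in\Lambda(\eta)$ is a Nash equilibrium of $\Gamma_s(\eta)$ if and only if
$$\frac{\gamma^i-\eta^i}{1-|\eta^i|}\ \text{ maximizes } g^i(\cdot,\gamma^{-i})\text{ over }\Lambda^i\quad\text{for every } i.\tag{3}$$

**Theorem 1.** *Let $\sigma^*$ be a mixed strategy profile and let $\gamma^*=L\sigma^*$. Then $\sigma^*$ is a normal-form perfect equilibrium if and only if there are perturbations $\eta^k\to0$ and Nash equilibria $\gamma^k$ of $\Gamma_s(\eta^k)$ with $\gamma^k\to\gamma^*$.*

*Proof.* Suppose that $\sigma^k\to\sigma^*$, where $\sigma^k$ is $\varepsilon_k$-perfect and $\varepsilon_k\to0$. Put
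$$\mu^{ki}(s)=\min\{\sigma^{ki}(s),\varepsilon_k\},\qquad \eta^k=L\mu^k,\qquad\gamma^k=L\sigma^k.$$
Then $\gamma^k\to\gamma^*$ and $\eta^k\to0$, and $\eta^k$ is a perturbation for large $k$. The weights $\sigma^k-\mu^k$ are nonnegative and are carried by best responses to $\sigma^k$. Their image under $L$ is $\gamma^k-\eta^k$, so (3) holds.

Conversely, let $\eta^k$ and $\gamma^k$ be as in the statement. Let $\beta_k$ be the least ratio of a coordinate of $\gamma^k-\eta^k$ to the same coordinate of $\gamma^*$, taken over the positive coordinates of $\gamma^*$. Then $\beta_k\ge0$ and $\beta_k\to1$. The flows $\xi^k=\gamma^k-\eta^k-\beta_k\gamma^*$ tend to zero. Define
$$\sigma^k=\sigma(\eta^k)+\beta_k\sigma^*+\sigma(\xi^k).$$
By Lemma 1, $L\sigma^k=\gamma^k$, the profile $\sigma^k$ is totally mixed, and $\sigma^k\to\sigma^*$. The sum of the last two terms has image $\gamma^k-\eta^k$, so by (3) it is carried by best responses to $\sigma^k$. Every other pure strategy of player $i$ gets weight only from $\sigma(\eta^{ki})$, and thus has probability at most $|\eta^{ki}|$. This bound tends to zero. ∎

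## 4 A Logarithmic-Barrier Smooth Path

We write the equations of [8] in matrix form, prove that their limit points are perfect, and then construct the path.

### 4.1 The Artificial Game and Its Limit Points

Fix a positive profile $\gamma^0\in\Lambda$ and a perturbation $\eta^0\le\gamma^0$. Every positive $\gamma^0$ admits one, for example $\gamma^0/2$. Define the $C^1$ functions
$$\rho(t)=\begin{cases}\frac43t,&0\le t\le\frac12,\\ 1-\frac43(1-t)^2,&\frac12\le t\le1,\\ 1,&1\le t\le2,\end{cases}\qquad
\theta(t)=\begin{cases}0,&0\le t\le1,\\ \frac43(t-1)^2,&1\le t\le\frac32,\\ \frac43t-\frac53,&\frac32\le t\le2,\end{cases}$$
and $c(t)=\exp(1-1/\rho(t))$, with $c(0)=0$. We usually omit the argument $t$.

Vectors in $\mathbb R^{n_0}$ are indexed by the nonempty sequences of all players, and $\gamma^i(\emptyset)=1$ is understood. Let $G(\gamma)\in\mathbb R^{n_0}$ have entries $g^i(\varpi,\gamma^{-i})$. Define the lower bounds $\ell$ and barrier weights $b$ by
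$$(\ell(\varpi),b(\varpi))=\begin{cases}\big(\rho(1-\theta)\eta^0(\varpi),\ c\,\gamma^0(\varpi)\big),&\varpi\text{ terminal},\\ \big(0,\ \theta\gamma^0(\varpi)\big),&\text{otherwise.}\end{cases}$$
Let $B=B(t)$ be the $m_0\times n_0$ matrix with
$$(By)(I)=\sum_{a\in A(I)}y(\varpi_Ia)-(1-\theta)\,y(\varpi_I),$$
where the last term is omitted if $\varpi_I=\emptyset$. Its transpose is given by
$$(B^\top\nu)(\varpi_Ia)=\nu(I)-(1-\theta)\sum_{J:\ \varpi_J=\varpi_Ia}\nu(J).$$
If $B^\top\nu=0$, backward induction gives $\nu=0$. Hence $B$ has full row rank for all $t\in[0,2]$.

For $\alpha\in\mathbb R^{n_0}$, let $\mathscr C_\alpha$ be the set of $(\gamma,t,\lambda,\nu)$ with $0<t\le2$ that satisfy
$$(1-c)G(\gamma)+\lambda-B^\top\nu=c(1-\theta)\alpha,\tag{4}$$
$$B(\gamma-\gamma^0)=0,\tag{5}$$
$$\gamma\ge\ell,\qquad\lambda\ge0,\qquad\lambda(\varpi)\big(\gamma(\varpi)-\ell(\varpi)\big)=b(\varpi)\ \text{ for all }\varpi\ne\emptyset.\tag{6}$$
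For $\alpha=0$ this is the equilibrium system of the artificial game of [8]. In that game, player $i$ maximizes $(1-c)g^i+\sum_\varpi b(\varpi)\ln(\gamma(\varpi)-\ell(\varpi))$ over his own coordinates, subject to (5). The term in $\alpha$ is the one added in [8] to remove degeneracy.

Written out, (5) says that
$$\sum_{a\in A(I)}\gamma(\varpi_Ia)=(1-\theta)\gamma(\varpi_I)+\theta\gamma^0(\varpi_I).$$
Forward induction therefore gives $0\le\gamma\le1$ on $\mathscr C_\alpha$.

Moreover, $\gamma>\ell$ on $\mathscr C_\alpha$. For $t>1$ this follows from (6), since $b>0$. For $t\le1$, the vector $\gamma-\rho\eta^0$ satisfies (1), and by (6) it is positive at terminal sequences. It is thus positive everywhere, and in particular $\gamma\in\Lambda(\rho\eta^0)$. The same argument shows why mass one must be excluded: if $|\eta^{0i}|=1$, a solution at $t=1$ would give a positive flow of mass zero.

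The next two lemmas contain all the algebra that we need. Given positive numbers $r_k\to0$, call a nonnegative sequence $c_k$ *negligible* if $c_k/r_k^j\to0$ for every $j$. The sequence $\exp(1-1/r_k)$ is an example.

**Lemma 2.**

(a) Any $d+1$ real rational functions of $d$ variables satisfy a nonzero polynomial relation.

(b) For each nonzero polynomial $Q(r,c,z)$ there is a nonzero polynomial $q(z)$ with the following property. If $0<r_k\to0$, the sequence $c_k$ is positive and negligible, $z_k\to z^*$, and $Q(r_k,c_k,z_k)=0$ for all $k$, then $q(z^*)=0$. If $Q$ does not involve $z$, there are no such sequences.

*Proof.* (a) Write the functions over a common denominator. There are $(K+1)^{d+1}$ monomials in them with all exponents at most $K$. Multiplied by the $(d+1)K$-th power of the denominator, these become polynomials of degree $O(K)$ in $d$ variables. They lie in a space of dimension $O(K^d)$, so they are linearly dependent for large $K$.

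(b) Write $Q=\sum q_{jl}(z)r^jc^l$. Among the nonzero terms choose the least $l$, and then the least $j$. Divide $Q(r_k,c_k,z_k)=0$ by $r_k^jc_k^l$. All the other terms tend to zero, so $q=q_{jl}$ has the stated property. If $Q$ does not involve $z$, then $q$ is a nonzero constant and has no root. ∎

**Lemma 3.** Let $f_1,\dots,f_m$ be real polynomials in $(y,r)$. Suppose that $0<r_k\to0$, $y^k\to y^*$, and $f_j(y^k,r_k)\ge-e_k$ for all $j$, where $e_k$ is negligible. Then, for each $\delta>0$ and all large $k$, some $y$ with $\|y-y^*\|\le\delta$ satisfies $f_j(y,r_k)\ge0$ for all $j$.

*Proof.* Put $f_0=\delta^2-\|y-y^*\|^2$ and
$$P(v,r)=\sum_{j=0}^m\big(f_j(y,r)-w_j^2\big)^2,\qquad v=(y,w)\in\mathbb R^d.$$
For fixed $r$ the sublevel sets of $P$ are compact, because the term $j=0$ bounds $y$ and then all the $w_j$ are bounded. So $V(r)=\min_vP(v,r)$ exists. Taking $y=y^k$ and $w_j^2=\max\{f_j,0\}$ gives $V(r_k)\le me_k^2$ for large $k$. We must show that $V(r_k)=0$ for large $k$.

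The $d$ components of $\nabla_vP$, together with $r$ and $P$, are $d+2$ polynomials in $d+1$ variables. By Lemma 2(a), $R(\nabla_vP,r,P)\equiv0$ for some polynomial $R\ne0$. Choose $\omega\in\mathbb R^d$ with $R(\omega,\cdot,\cdot)\ne0$, and factor out the lowest power of $\tau$:
$$R(\tau\omega,r,c)=\tau^l\big(Q(r,c)+\tau R_1(\tau,r,c)\big),\qquad Q\ne0.$$

Fix $r$, and take a closed ball whose interior contains all minimizers of $P(\cdot,r)$. Let $v_\tau$ minimize $P(v,r)-\tau\,\omega\cdot v$ on this ball. As $\tau\downarrow0$ we have $P(v_\tau,r)\to V(r)$. Hence $v_\tau$ is eventually interior, and then $\nabla_vP(v_\tau,r)=\tau\omega$. Substitute this into the relation $R\equiv0$, divide by $\tau^l$, and let $\tau\downarrow0$. The result is
$$Q(r,V(r))=0\quad\text{for every }r.$$
Since $V(r_k)$ is negligible, the last sentence of Lemma 2(b) shows that it is positive for only finitely many $k$. ∎

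**Theorem 2.** *Let $\alpha$ be arbitrary, and let $(\gamma^k,t_k,\lambda^k,\nu^k)\in\mathscr C_\alpha$ with $t_k\in(0,1]$ and $t_k\to0$. Then every limit point of $\sigma(\gamma^k)$ is a normal-form perfect equilibrium.*

*Proof.* Pass to a subsequence along which $\sigma(\gamma^k)\to\sigma^*$. Then $\gamma^k\to\gamma^*=L\sigma^*$.

Consider a solution with $t<1$. Let $\tilde\gamma$ be obtained from $\gamma$ by a deviation of player $i$ within $\Lambda^i(\rho\eta^0)$. Then $B(\tilde\gamma-\gamma)=0$ and $\tilde\gamma\ge\ell$. Take the inner product of (4) with $\tilde\gamma-\gamma$ and use (6):
$$\begin{aligned}(1-c)\big(g^i(\tilde\gamma)-g^i(\gamma)\big)&=\lambda\cdot(\gamma-\tilde\gamma)+c\,\alpha\cdot(\tilde\gamma-\gamma)\\&\le\lambda\cdot(\gamma-\ell)+c\|\alpha\|_1\ \le\ c\,(n_0+\|\alpha\|_1).\end{aligned}\tag{7}$$

By (2), the Nash equilibria of $\Gamma_s(r\eta^0)$, for $0<r\le1$, are defined by finitely many polynomial inequalities in $(\gamma,r)$. These are the linear conditions $\gamma\in\Lambda(r\eta^0)$ together with
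$$g^i(\gamma)\ge g^i\big(r\eta^{0i}+(1-r|\eta^{0i}|)\,s(\cdot),\ \gamma^{-i}\big),\qquad i\in N,\ s\in S^i.$$
Put $r_k=\rho(t_k)$. By (7), $(\gamma^k,r_k)$ satisfies these inequalities up to an error $O(\exp(1-1/r_k))$, which is negligible. By Lemma 3, every ball around $\gamma^*$ contains an exact equilibrium of $\Gamma_s(r_k\eta^0)$ for all large $k$. Shrinking the ball gives the sequence required in Theorem 1. ∎

### 4.2 A Smooth Path to a Normal-Form Perfect Equilibrium

Since $\gamma>\ell$ on $\mathscr C_\alpha$, we may eliminate $\lambda$ through $\lambda(\varpi)=b(\varpi)/(\gamma(\varpi)-\ell(\varpi))$. This is a $C^1$ function of $(\gamma,t)$.

**Lemma 4.** For every $\alpha$, the only point of $\mathscr C_\alpha$ with $t=2$ is $p^0=(\gamma^0,2,\mathbf 1,\mathbf 1)$. Near $p^0$, the set $\mathscr C_\alpha$ is a smooth arc parametrized by $t\le2$.

*Proof.* At $t=2$ we have $c=\theta=1$, $\ell=0$ and $b=\gamma^0$. Equations (4) and (6) give $\lambda(\varpi_Ia)=\nu(I)$ and $\nu(I)\gamma(\varpi_Ia)=\gamma^0(\varpi_Ia)$. Summing over $a$ and using (5) gives $\nu(I)=1$, and hence the point $p^0$.

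After elimination of $\lambda$, the derivative of (4)–(5) in $(\gamma,\nu)$ at $p^0$ is
$$(y,w)\mapsto(-Hy-B^\top w,\ By),\qquad H=\operatorname{diag}\big(1/\gamma^0(\varpi)\big).$$
A vector in its kernel satisfies $y^\top Hy=-w^\top By=0$. Thus $y=0$, and then $w=0$ because $B^\top$ is injective. The formulas extend smoothly past $t=2$, so the implicit function theorem applies. ∎

**Lemma 5.** For every $\alpha$, the set $\mathscr C_\alpha$ is bounded. Its part with $t\ge t_0$ is compact for each $t_0>0$.

The proof is in Appendix A. We also use two textbook facts [20, 21].

- *Sard's theorem.* The critical values of a $C^\infty$ map from a manifold to a Euclidean space form a null set.
- *Classification of curves.* A connected one-dimensional $C^1$ manifold with exactly one boundary point is $C^1$-diffeomorphic to $[0,\infty)$.

**Theorem 3.** *Let $\gamma^0\in\Lambda$ be positive and let $\eta^0\le\gamma^0$ be a perturbation. For almost every $\alpha\in\mathbb R^{n_0}$, the component of $\mathscr C_\alpha$ that contains $p^0$ is the image of an injective $C^1$ path*
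$$p(\tau)=(\gamma_\tau,t_\tau,\lambda_\tau,\nu_\tau),\qquad0\le\tau<\infty,$$
*with $p(0)=p^0$ and nowhere vanishing velocity. The path is transversal to the levels $t=2$ and $t=1$. As $\tau\to\infty$, we have $t_\tau\to0$, the point $p(\tau)$ converges, and $\sigma(\gamma_\tau)$ converges to a normal-form perfect equilibrium.*

*Proof.* **Existence.** Since $B$ has full row rank,
$$X=\{(\gamma,t,\nu):\ 0<t<2,\ \gamma>\ell,\ B(\gamma-\gamma^0)=0\}$$
is a $C^1$ manifold of dimension $n_0+1$. On $X$, equation (4) reads $\Phi=\alpha$, where
$$\Phi(\gamma,t,\nu)=\frac{(1-c)G(\gamma)+\lambda-B^\top\nu}{c(1-\theta)}$$
is a $C^1$ map to $\mathbb R^{n_0}$. The part of $\mathscr C_\alpha$ with $t<2$ is therefore identified with $\Phi^{-1}(\alpha)$.

Split $X$ into the three slices $t=\frac12,\,1,\,\frac32$ and their complement. Each of these four pieces is a $C^\infty$ manifold on which $\Phi$ is $C^\infty$. By Sard's theorem, almost every $\alpha$ is a regular value of all four restrictions. Such an $\alpha$ is a regular value of $\Phi$, and $\Phi^{-1}(\alpha)$ is a $C^1$ curve transversal to the slices.

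Together with Lemma 4, this shows that $\mathscr C_\alpha$ is a one-dimensional $C^1$ manifold whose only boundary point is $p^0$. The component of $p^0$ is thus the image of a $C^1$ embedding $p$ of $[0,\infty)$. Components are closed, so Lemma 5 implies that $\{\tau:t_\tau\ge t_0\}$ is compact for each $t_0>0$. Hence $t_\tau\to0$.

**Convergence.** For $t\le1$ the matrix $B$ is constant, so $(\gamma,\nu)$ lies in a fixed affine space $Y$ of dimension $n_0$. Regard $r=\rho(t)$ and $c$ as independent variables. Let $F$ be any coordinate of $\gamma$, $\lambda$, $\nu$ or $\sigma(\gamma)$. Then
$$\Phi_1,\ \dots,\ \Phi_{n_0},\ r,\ c,\ F$$
are $n_0+3$ rational functions on $Y\times\mathbb R^2$, a space of dimension $n_0+2$. Their denominators are products of $c$, $\gamma(\varpi)$ and $\gamma(\varpi)-r\eta^0(\varpi)$, none of which vanishes at a solution with $t\le1$. Lemma 2(a) gives a nonzero polynomial $R_F$, independent of $\alpha$, with
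$$R_F(\Phi,r,c,F)\equiv0.$$

The values of $\alpha$ for which $R_F(\alpha,\cdot,\cdot,\cdot)$ vanishes identically lie in the zero set of a nonzero polynomial. Exclude this null set for each of the finitely many $F$. Along the path we have $\Phi=\alpha$, $r\to0$ and $c=\exp(1-1/r)$. By Lemma 2(b), $F$ has only finitely many limit values as $\tau\to\infty$. But $F$ is bounded and continuous along the path, so its limit values form a nonempty interval. Hence $F$ converges. Theorem 2 shows that the limit of $\sigma(\gamma_\tau)$ is normal-form perfect. ∎

For computation, [8] fixes $\kappa>1$ and solves (6), coordinate by coordinate, through the substitution
$$\gamma-\ell=\left(\frac{x+\sqrt{x^2+4b^{1/\kappa}}}{2}\right)^{\kappa},\qquad\lambda=\left(\frac{-x+\sqrt{x^2+4b^{1/\kappa}}}{2}\right)^{\kappa}.\tag{8}$$
Theorem 6 of [8] is stated in the variables $(x,t,\nu)$. It follows from Theorem 3 by a change of coordinates, carried out in Appendix B.

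**Corollary 1.** *Let $\gamma^0$ and $\eta^0$ be as in Theorem 3, and let $\kappa>1$. For almost every $\alpha$, the solutions $(x,t,\nu)$ of (4), (5) and (8) contain an injective $C^1$ path that starts at $((\gamma^0)^{1/\kappa}-\mathbf 1,\,2,\,\mathbf 1)$. Along it, $t\to0$ and $\sigma(\gamma)$ converges to a normal-form perfect equilibrium. Its velocity is nonzero wherever $t\neq1$, and everywhere if $\kappa<2$.*

## 5 Conclusion

We have reproved the characterization, the limit theorem and the smooth-path theorem of [8], for all finite games with perfect recall and for the original barrier equations. The characterization rests on the linearity of the map from mixed strategies to realization plans. The path is a level set of $\Phi$, regular for almost every $\alpha$. Algebraic dependence accounts both for the perfection of its limit points and for the existence of a single limit. The two tracing procedures and the numerical comparisons in [8] are separate contributions that we have not revisited.

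## Appendix A: Proof of Lemma 5

For each $t\in[0,2]$, some $\hat\gamma>\ell(t)$ satisfies (5). If $t\ne1$, take $\hat\gamma=\gamma^0$, since then $\rho(1-\theta)<1$. If $t=1$, take $\hat\gamma^i=\eta^{0i}+(1-|\eta^{0i}|)\gamma^{0i}$.

We already know that $\gamma$ is bounded. Suppose that $\|(\lambda^k,\nu^k)\|\to\infty$ along a sequence of solutions. After passing to a subsequence, $(\gamma^k,t_k)\to(\gamma,t)$ and $(\lambda^k,\nu^k)/\|(\lambda^k,\nu^k)\|\to(\bar\lambda,\bar\nu)\ne0$. Divide (4) and (6) by the norm and take limits. This gives
$$\bar\lambda=B^\top\bar\nu\ge0,\qquad\bar\lambda\cdot(\gamma-\ell)=0.$$
Both $\gamma$ and $\hat\gamma$ satisfy (5) at $t$, so
$$\bar\lambda\cdot(\hat\gamma-\ell)=\bar\lambda\cdot(\hat\gamma-\gamma)=\bar\nu\cdot B(\hat\gamma-\gamma)=0.$$
Since $\hat\gamma>\ell$, we get $\bar\lambda=0$. Then $\bar\nu=0$ because $B^\top$ is injective, a contradiction. Thus $\mathscr C_\alpha$ is bounded. Conditions (4)–(6) are closed, which gives the compactness. ∎

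## Appendix B: Proof of Corollary 1

Formula (8) parametrizes the solutions of (6), with the continuous inverse $x=(\gamma-\ell)^{1/\kappa}-\lambda^{1/\kappa}$. It therefore carries the path of Theorem 3 to an injective path with the stated starting point and limit. It remains to check differentiability. On $\mathscr C_\alpha$ we have, coordinate by coordinate,
$$x=(\gamma-\ell)^{1/\kappa}-\frac{b^{1/\kappa}}{(\gamma-\ell)^{1/\kappa}},\qquad\gamma-\ell>0,\qquad\frac{\partial x}{\partial\gamma}>0.$$
So $(\gamma,t)\mapsto(x,t)$ is a $C^1$ change of coordinates wherever $b^{1/\kappa}$ is $C^1$ in $t$. The only possible failure is at $t=1$, where $\theta^{1/\kappa}$ is a constant multiple of $(t-1)_+^{2/\kappa}$. This function is $C^1$ if $\kappa<2$, which settles that case.

Let $\kappa\ge2$. The path meets $t=1$ transversally and eventually stays below it, so there are only finitely many crossings $\tau_j$. Reparametrize near each one so that $|t_\tau-1|=|\tau-\tau_j|^\kappa$. Then $p$ remains $C^1$. The function $(t_\tau-1)_+^{2/\kappa}$ equals $(\tau-\tau_j)^2$ on one side of $\tau_j$ and zero on the other, so $x$ is $C^1$ as well. ∎

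The exception at $t=1$ cannot be removed. If $\kappa\ge2$ and some nonempty sequence $\varpi$ is nonterminal, the term $(t-1)_+^{2/\kappa}$ gives the graph of $x(\varpi)$ against $t$ a corner at each crossing. The corner comes from the substitution and is absent from the path of Theorem 3.
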